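\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{informalA}{(Informal) Theorem \ref{thm:oracle}}
\newtheorem*{informalB}{(Informal) Theorem \ref{thm:value}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\mem}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Learning what to remember by weighted majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner sees a stream of facts and questions, and competes with $N$ experts that can each retain $M$ facts. Bhattacharjee and Mahajan showed that against value-based experts, memory for $4M$ facts is enough to make $O((\OPT+M)\log N)$ mistakes, where $\OPT$ counts the mistakes of the best expert. We give a short proof of this theorem and of its counterpart for arbitrary experts accessed through an oracle. The learner is ordinary weighted majority with a small learning rate, and one argument covers both cases. It also gives a stronger result: at most $6\,\OPT+5M\log_2N+M$ mistakes with memory for $2M$ facts, which matches their lower bound up to a constant factor.
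\end{abstract}

\tableofcontents

\section{Introduction}

An agent that keeps learning but has finite storage must forget things before it knows whether they will matter. \citet{BM22} model this as an online game. In each step an adversary does one of two things:
\begin{itemize}
\item it \emph{teaches} a fact, that is, a question together with its answer; or
\item it \emph{evaluates} on a question, and whoever lacks the matching fact makes a mistake.
\end{itemize}
There are $N$ experts, each following its own policy for which $M$ facts to keep. The learner has room for $O(M)$ facts and wants its number of mistakes to be comparable to $\OPT$, that of the best expert.

\paragraph{Two difficulties:}
The natural learner keeps the facts favored by a weighted majority of the experts. Bhattacharjee and Mahajan point to two obstacles.
\begin{enumerate}
\item The experts may hold $MN$ facts between them, so the learner cannot simulate them to find out whom to penalize.
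\item When the weights move, the majority may come to favor facts that the learner has already thrown away.
\end{enumerate}
For the second, they replace multiplicative weights by a set of active experts that is pruned in batches and occasionally reset. For the first, they estimate the experts' memories with two thresholds per expert and a buffer of mistakes whose penalties are deferred.

\subsection{Our Contributions}

We show that the natural learner already works, provided that it takes $M$ penalties to halve an expert's weight.

\begin{informalA}
With an oracle that reports whether a given expert holds a given fact, weighted majority makes $O(\OPT+M\log N)$ mistakes against any $N\ge2$ experts and stores at most $2M$ facts.
\end{informalA}

The main theorem of \citet{BM22} dispenses with the oracle for \emph{value-based} experts, which rank all facts in advance and keep the best $M$ they have been taught.

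\begin{informalB}
For value-based experts, when questions are asked only after being taught, the same guarantee holds with no oracle. One threshold per expert takes its place.
\end{informalB}

The idea is to look only at mistakes that the best expert avoids, and to group them into intervals containing $2M$ each. That expert enters an interval holding at most $M$ facts, so at least $M$ of these mistakes are on facts that already appeared within the interval. The learner therefore discarded those facts within the interval, by a majority vote, and the experts who voted against them now get penalized. This removes a quarter of the total weight, and the usual weighted majority calculation finishes the proof.

The intervals exist only in the analysis. The active set, the resets, the second threshold, the buffer and the deferred penalties are all unnecessary. The reason is that we never bound how far the learner lags behind the \emph{majority}, which is hard when the experts' memories are only estimated. We count against the true memory of the \emph{best expert}, which the algorithm does not need to know.

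The bounds compare as follows. In every row the learner is deterministic, uses $O(N)$ auxiliary state, and meets its bound at all times.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Mistakes & Memory\\
\hline
\citet{BM22}, oracle & $6(\OPT+M)\lceil\log N\rceil$ & $2M$\\
\citet{BM22}, value-based & $6(\OPT+M)\lceil\log N\rceil$ & $4M$\\
Theorems \ref{thm:oracle} and \ref{thm:value} & $6\,\OPT+5M\log N+M$ & $2M$\\
\hline
\end{tabular}
\end{center}
Logarithms are to base $2$ (see Remark \ref{rem:base} for other bases). The earlier bound is meaningful only for $N\ge2$, and then ours is never larger. So we recover both earlier guarantees, with their constants and under their hypotheses. We do so with a simpler learner, and do not reanalyze their lazy algorithms.

\subsection{Related Work}

The closest work is \citet{BM22}, and we know of no other proof of its upper bounds. Besides the model, we take several ingredients from it. Our Algorithm \ref{alg:wm} is, up to tie-breaking and the choice of rate, the multiplicative weights algorithm that they describe and then set aside. The averaging argument for the memory bound is theirs. So is the running threshold of Section \ref{sec:value}, with the observations that it only rises and never exceeds the expert's true threshold. Our treatment of repeated facts is related to their distinction between minor and major mistakes. We prove everything that we use.

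Weighted majority, and the comparison of the total weight with the weight of the best expert, are due to \citet{LW94}. Slowing the learning rate in proportion to the cost of changing state appears in \citet{BB00}; see also \citet{GVW10} and \citet{DM19}. Those algorithms follow one randomly chosen expert at a time, observe the experts' losses, and have guarantees in expectation. Here the guarantee is deterministic, and in Theorem \ref{thm:value} the losses are not observed.

The observation that a memory of size $M$ can serve at most $M$ first requests in an interval comes from the phase analysis of paging \citep{ST85,FKL91}. Our contribution is to combine it with the weighted majority potential, so that a single count resolves both difficulties.

\section{Setting}

We use the model of \citet{BM22}. Every question in a set $\Qcal$ has a fixed answer, so we use the same letter $q$ for a question and its fact. The learner has a memory $\mem$. Each expert $e$ in a set $\Ecal$ of size $N$ has a memory $\mem_e$ of at most $M$ facts, where $M\ge1$. All memories start empty. Step $t=1,2,\dots$ runs as follows.
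\begin{enumerate}
\item The adversary picks $q_t\in\Qcal$ and either teaches it or evaluates on it. In both cases we say that $q_t$ \emph{appears} at step $t$.
\item In an evaluation, the learner makes a mistake if $q_t\notin\mem$, and expert $e$ makes a mistake if $q_t\notin\mem_e$.
\item After either kind of step, the learner and the experts may each store $q_t$ and may discard any facts. No fact other than $q_t$ can be added.
\end{enumerate}

A learner \emph{uses $B$ memory} if $|\mem|\le B$ throughout. It may also keep \emph{auxiliary state}, such as counters and thresholds, which contains no facts and is measured by how many numbers it holds.

\section{Upper Bound: Unrestricted Expert Access Oracle}
\label{sec:oracle}

We first allow arbitrary experts and let the learner inspect them.

\begin{definition}[Unrestricted Expert Access Oracle]
Given an expert $e$ and a question $q$, the oracle reports whether $q\in\mem_e$ at that moment.
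\end{definition}

\begin{theorem}[Upper Bound: Oracle Access]
\label{thm:oracle}
Consider any $N$ experts with $M$ memory and any time $t$, and let $\OPT$ be the least number of mistakes of an expert up to $t$. With oracle votes, Algorithm \ref{alg:wm} makes at most
\[
6\,\OPT+5M\log N+M
\]
mistakes up to $t$. It uses $2M$ memory and $N$ integers of auxiliary state.
\end{theorem}

We prove this in Section \ref{sec:proof-oracle}, after describing the algorithm.

\subsection{Weighted Majority algorithm}

Put $\beta=2^{-1/M}$. The learner keeps a penalty count $E_e$ for each expert and gives that expert weight $\beta^{E_e}$. It also needs a rule saying which facts each expert currently \emph{votes for}. With \emph{oracle votes}, $e$ votes for $q$ exactly when $q\in\mem_e$, and refreshing the votes just means letting the experts update their memories.

\begin{algorithm}[ht]
\DontPrintSemicolon
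\caption{Weighted Majority algorithm}
\label{alg:wm}
Start with $\mem=\emptyset$ and with every $E_e$ equal to $0$.\;
\For{$t=1,2,\dots$}{
If step $t$ is an evaluation, add $1$ to $E_e$ for each $e$ that does not vote for $q_t$.\label{ln:weight}\;
Add $q_t$ to $\mem$.\label{ln:add}\;
Refresh the votes.\label{ln:refresh}\;
Discard each fact in $\mem$ whose voters have at most half of the total weight.\label{ln:discard}\;
}
\end{algorithm}

Votes change only in line \ref{ln:refresh}. The analysis uses just three properties of them, all immediate for oracle votes.
\begin{enumerate}
\item[(V1)] At the end of a step, each expert votes for every fact that it holds.
\item[(V2)] After a refresh, each expert votes for at most $M$ facts of $\mem$.
\item[(V3)] The refresh at step $t$ gives no new voter to any fact other than $q_t$.
\end{enumerate}
An expert is free to vote for any number of facts outside $\mem$. This is what lets us remove the oracle.

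\section{Upper Bound: Value-based Experts}
\label{sec:value}

The following two hypotheses are those of \citet{BM22}.

\begin{definition}[Value-based Expert]
An expert $e$ is \emph{value-based} if there is an injective function $v_e:\Qcal\to\mathbb N$ such that $\mem_e$ always consists of the $M$ facts of highest value among those taught so far, or all of them if there are fewer than $M$. The learner can evaluate $v_e$.
\end{definition}

\begin{assumption}[Sequential Adversary]
\label{as:seq}
Every question used in an evaluation was taught at an earlier step.
\end{assumption}

\begin{theorem}[Upper Bound: Value-based Experts]
\label{thm:value}
Consider any $N$ value-based experts with $M$ memory, an adversary obeying Assumption \ref{as:seq}, and any time $t$. Let $\OPT$ be the least number of mistakes of an expert up to $t$. With threshold votes, which need no oracle, Algorithm \ref{alg:wm} makes at most
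\[
6\,\OPT+5M\log N+M
\]
mistakes up to $t$. It uses $2M$ memory and $2N$ integers of auxiliary state.
\end{theorem}

The proof is in Section \ref{sec:proof-value}. We now define the votes.

\subsection{Value Based Weighted Majority algorithm}

For \emph{threshold votes}, the learner keeps one more integer $T_e$ per expert, initially $0$. Expert $e$ votes for $q$ exactly when $v_e(q)\ge T_e$. A refresh does nothing if $|\mem|<M$. Otherwise it sets, for every $e$,
\begin{equation}
\label{eq:threshold}
T_e\leftarrow\max\bigl\{T_e,\ \text{the $M$th largest value of $v_e$ on $\mem$}\bigr\}.
\end{equation}
The rest of Algorithm \ref{alg:wm} is unchanged.

\section{Lower Bound}

For comparison we recall the lower bound of \citet[Section 5]{BM22}, which our proofs do not use. Fix a positive integer $c$, and let $N\ge2c$, $M\ge2$ and $K\ge1$. There are $N$ value-based experts with $M$ memory for which a sequential adversary can force any deterministic learner using $cM$ memory into $\Omega(K+M\log N)$ mistakes, while some expert makes at most $K$. The implied constant depends on $c$, and the learner may use the oracle.

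Hence Theorems \ref{thm:oracle} and \ref{thm:value} are optimal up to a constant factor for all values of $\OPT$. The earlier upper bounds left a gap of a factor $\log N$ when $\OPT$ is large.

\section{Proofs}

We prove Theorem \ref{thm:oracle} for any votes satisfying (V1)--(V3). Theorem \ref{thm:value} then follows by checking these properties for thresholds.

\subsection{Proof for Theorem \ref{thm:oracle}}
\label{sec:proof-oracle}

At the end of step $t$, let $W_t$ be the total weight, and let $S_t(q)$ be the weight of the experts voting for $q$. Thus $W_0=N$, and line \ref{ln:discard} discards $q$ when $S_t(q)\le W_t/2$. No weight ever increases, so (V3) gives
\begin{equation}
\label{eq:monotone}
S_t(q)\le S_{t-1}(q)\qquad\text{whenever }q\ne q_t.
\end{equation}

\begin{lemma}[Memory Bound]
\label{lem:memory}
The learner never holds more than $2M$ facts.
\end{lemma}

\begin{proof}
If $k\ge1$ facts survive step $t$, then summing over them and using (V2) gives
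\[
kW_t/2<\sum_{q\in\mem}S_t(q)\le MW_t.
\]
So $k\le2M-1$, which leaves room for the next fact in line \ref{ln:add}.
\end{proof}

Within an interval of steps, call a mistake of the learner a \emph{repeat} if its question appeared at an earlier step of that interval.

\begin{lemma}[Repeats Reduce the Weight]
\label{lem:repeat}
If the interval $\{a+1,\dots,b\}$ contains at least $M$ repeats, then $W_b\le\frac34W_a$.
\end{lemma}

\begin{proof}
Consider a repeat on $q$ at step $t$, and let $u>a$ be the last step before $t$ at which $q$ appeared. The learner added $q$ at step $u$ and lacks it at step $t$, so it discarded $q$ at some step $s$ with $u\le s<t$. Since $q$ does not appear strictly between $s$ and $t$, \eqref{eq:monotone} gives
\[
S_{t-1}(q)\le S_s(q)\le W_s/2\le W_a/2.
\]
At step $t$, the weight of every expert not voting for $q$ is multiplied by $\beta$. Hence $W_t=\beta W_{t-1}+(1-\beta)S_{t-1}(q)$, and so
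\[
W_t-W_a/2\le\beta\,(W_{t-1}-W_a/2).
\]
At all other steps $W_t\le W_{t-1}$. By induction, $W_t-W_a/2\le\beta^jW_a/2$ once $j$ repeats have occurred. Taking $j=M$ gives $W_b-W_a/2\le W_a/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Lemma \ref{lem:memory} bounds the memory, and the auxiliary state consists of the counts $E_e$.

Fix the time $t$ and an expert $e^*$ that makes $\OPT$ mistakes up to $t$. Call a mistake of the learner \emph{avoidable} if $e^*$ makes no mistake at that step. Cut time into consecutive intervals that end at the avoidable mistakes numbered $M,3M,5M,\dots$, and let $r\ge0$ be the number of intervals completed by time $t$. There are fewer than $(2r+1)M$ avoidable mistakes up to $t$, so the learner's total number of mistakes $L$ satisfies
\begin{equation}
\label{eq:count}
L\le\OPT+(2r+1)M.
\end{equation}

In a completed interval, consider the avoidable mistakes that are not repeats. Each is the first appearance of its question in the interval. So these questions are distinct, and $e^*$ held all of them when the interval began, since it can acquire a fact only when that fact appears. There are thus at most $M$ such mistakes, and none in the first interval, when $e^*$ starts with nothing. The first interval has $M$ avoidable mistakes and the others have $2M$, so every completed interval contains at least $M$ repeats.

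By (V1), $e^*$ is penalized only when it makes a mistake, so its weight at time $t$ is at least $\beta^{\OPT}$. Applying Lemma \ref{lem:repeat} to each completed interval, and using $(3/4)^5<1/4$, we get
\[
2^{-\OPT/M}\le W_t\le(3/4)^rN\le2^{-2r/5}N.
\]
Therefore $2rM\le5\,\OPT+5M\log N$, and \eqref{eq:count} gives $L\le6\,\OPT+5M\log N+M$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:value}}
\label{sec:proof-value}

\begin{proof}[Proof of Theorem \ref{thm:value}]
The auxiliary state consists of the integers $E_e$ and $T_e$. It remains to check that threshold votes have the three properties.

(V1) Suppose that $e$ does not vote for $q$, so $v_e(q)<T_e$. Then $T_e$ is positive, so it was set by \eqref{eq:threshold}, at a moment when $\mem$ contained $M$ facts of value at least $T_e$. By Assumption \ref{as:seq}, all of them have been taught. They all outrank $q$, so $q\notin\mem_e$.

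(V2) This is clear if $|\mem|<M$. Otherwise, after the refresh, $T_e$ is at least the $M$th largest value of $v_e$ on $\mem$. As $v_e$ is injective, at most $M$ facts of $\mem$ reach $T_e$.

(V3) Thresholds never decrease, so no fact ever gains a voter.
\end{proof}

\begin{remark}[Base of the logarithm]
\label{rem:base}
\citet{BM22} do not specify the base in their bound. Their argument removes a third of the active experts at a time, which corresponds to base $3/2$, and our base $2$ bound covers every base in $(1,2]$. For natural logarithms, take $\beta=3^{-1/M}$. The factor in Lemma \ref{lem:repeat} becomes $2/3$, and since $\ln(3/2)>2/5$ the same proof gives $L\le7\,\OPT+5M\ln N+M$. This is at most $6(\OPT+M)\lceil\ln N\rceil$ for $N\ge3$. For $N=2$ we have $\lceil\ln N\rceil=\log_2N$, so the original choice of $\beta$ suffices.
\end{remark}

\end{document}
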